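# Argmin forecasters without stationarity: an oracle inequality for analytic models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many probabilistic forecasts are produced by fitting a parametric model to past cases by minimum score and applying it to the next covariate. In a non-stationary environment this covariate need not resemble the earlier ones, so a good fit does not by itself guarantee good forecasts.

We study this procedure for models that are real-analytic in the parameter and the covariate, both ranging over compact sets. The score must satisfy a Lipschitz and a curvature condition, which hold for the CRPS of Gaussian forecasts. We prove that, with high probability, the cumulated divergence between the first $n$ forecasts and the ideal ones is at most a constant times that of the best parameter in hindsight, plus a constant times $T\log n$, where $T$ is the lead time. No stationarity, mixing, excitation, identifiability or correct specification is assumed. The constant depends on the model and is not explicit. The order $T\log n$ is optimal for $n\ge T^2$, and the result fails for some $C^\infty$ models. For well-specified Lipschitz models with $k$ parameters, the worst case has order $n^{k/(k+2)}$ up to a logarithmic factor. The proof rests on a deterministic inequality, which also shows that every real-analytic model on compact sets has eluder dimension $O(\log(1/\varepsilon))$.

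**Keywords:** dynamic probabilistic forecast; minimum score estimation; oracle inequality; eluder dimension.

## 1 Introduction

Proper scoring rules are used to build forecasts as well as to evaluate them (Gneiting and Raftery, 2007; Waghmare and Ziegel, 2025). In weather post-processing, the parameters of a regression model (Gneiting et al., 2005) or of a neural network (Rasp and Lerch, 2018) are chosen to minimize the score of past cases, and the fitted model issues the next forecast. Following Modeste, Dombry and Fougères (2023), we call this procedure an *argmin forecaster*.

These authors introduced a dynamic framework without stationarity and proved a consistency result for the fitted model (their Theorem 3). It leaves two questions open. First, it evaluates the parameter fitted at time $n$ on the cases used to fit it, so it does not describe the forecasts that are actually issued. Second, it assumes that the model contains the ideal forecast. The authors point out this limitation, and observe that without stationarity there is no best approximating parameter to converge to.

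For linear least squares with adapted covariates, logarithmic bounds on the cumulated prediction error go back to Lai and Wei (1982) and Wei (1987). They need no excitation, meaning that the covariates are not required to reveal the parameter. The nonlinear results of Lai and Zhu (1991) and Lai (1994) impose conditions on the design under which the parameter is estimated consistently. Other work treats independent samples (Watanabe, 2009), smoothed covariates (Block et al., 2024) or drifting risks (Brock and Nagler, 2026).

For arbitrary covariates, the standard way to pass from fitted errors to forecast errors is the eluder dimension (Russo and Van Roy, 2013; Li et al., 2022); see also Foster et al. (2024). It is logarithmic for linear and generalized linear models. For a general analytic model, Taylor approximation only gives a power of the logarithm that grows with the number of parameters. The resulting bounds multiply both the estimation error and the approximation error by this quantity. Aggregation algorithms avoid such losses (Vovk, 2001; V'yugin and Trunov, 2019), but they replace the fitted model by an aggregate over the whole parameter space.

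This article answers both questions for analytic models on compact sets, under two conditions on the score. Section 2 describes the framework and gives examples. In Section 3, Theorem 1 compares the argmin forecaster with the best parameter in hindsight, with a constant factor and a remainder of order $T\log n$. Its main ingredient, Theorem 2, extends the elliptic potential inequality of linear regression to these models. Section 4 derives the long-term behaviour of the forecaster and shows that neither term of the bound can be improved in general. It also determines what remains true for Lipschitz models. The proofs are in Section 5, and Appendix A contains an exponential inequality for lagged martingale differences.

## 2 Argmin forecasters

### 2.1 Mathematical model

Let $\mathcal Y$ be a Polish space and $S$ a measurable proper scoring rule on a class $\mathcal L\subset\mathcal P(\mathcal Y)$. Its divergence is
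$$\mathbf{div}_S(F,G)=\int\big(S(F,y)-S(G,y)\big)\,\mathrm dG(y)\ge0 .$$
The Euclidean norm is written $|\cdot|$.

**Model 1.** The following objects are given:

- a filtration $(\mathcal F_n)_{n\ge0}$ and a lead time $T\ge1$;
- adapted sequences of covariates $X_n\in\mathcal X\subset\mathbb R^d$ and outcomes $Y_n\in\mathcal Y$, such that the ideal forecast $F^*_{n,T}$, the conditional law of $Y_{n+T}$ given $\mathcal F_n$, belongs to $\mathcal L$;
- a compact set $\Theta\subset\mathbb R^k$ and a measurable map $g:\Theta\times\mathcal X\to\mathbb R^q$, with range $\mathcal A$;
- a measurable family $(P_a)_{a\in\mathcal A}$ in $\mathcal L$, which defines the predictive distributions $f_\theta(x)=P_{g(\theta,x)}$.

The covariates may depend on past outcomes and past forecasts in any way.

**Definition 1.** *For $n\ge1$, let $\hat\theta_n\in\Theta$ be $\mathcal F_{n+T}$-measurable and satisfy*
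$$\sum_{i=1}^nS(f_{\hat\theta_n}(X_i),Y_{i+T})\le\inf_{\theta\in\Theta}\sum_{i=1}^nS(f_\theta(X_i),Y_{i+T})+T .$$
*For $n\le0$, let $\hat\theta_n$ be any fixed point of $\Theta$. The argmin forecaster is $\hat F_n=f_{\hat\theta_{n-T}}(X_n)$, $n\ge1$.*

Thus $\hat F_n$ uses only the outcomes known at time $n$. The definition includes exact minimizers, with any measurable rule for ties.

We use the following assumptions, in which $\kappa\ge1$ is a constant.

(H1) **Analytic model:** $\mathcal X$ is compact, and $g$ is real-analytic on a neighbourhood of $\Theta\times\mathcal X$.

(H2) **Lipschitz score:** there is a measurable $\Lambda\ge0$ such that, for all $a,b\in\mathcal A$, $y\in\mathcal Y$ and $n\ge1$,
$$|S(P_a,y)-S(P_b,y)|\le\Lambda(y)|a-b|,\qquad \mathbb E\big[e^{\Lambda(Y_{n+T})/\kappa}\mid\mathcal F_n\big]\le2 .$$

(H3) **Curvature:** almost surely, $D_n(a)=\mathbf{div}_S(P_a,F^*_{n,T})$ is finite and satisfies, for all $a,b\in\mathcal A$ and $n\ge1$,
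$$|a-b|^2\le\kappa\big(D_n(a)+D_n(b)\big),\qquad D_n(a)\le\kappa\big(|a-b|^2+D_n(b)\big).$$

Assumption (H3) concerns the output $a$ of the model. The map $\theta\mapsto g(\theta,\cdot)$ may be non-injective and singular.

### 2.2 Examples

**Example 1.** The divergence of the CRPS is the squared $L^2$ distance between distribution functions. Moreover,
$$|\mathrm{CRPS}(F,y)-\mathrm{CRPS}(G,y)|\le2W_1(F,G),$$
where $W_1$ is the Wasserstein distance. Let $P_{\mu,\sigma}$ be the Gaussian or logistic law with location $\mu$ and scale $\sigma$, and let $\mathcal A$ be compact in $\mathbb R\times(0,\infty)$.

Then (H2) holds with a constant $\Lambda$. The map sending $(\mu,\sigma)$ to its distribution function is an injective $C^1$ immersion for the $L^2$ distance, so it is bi-Lipschitz on $\mathcal A$. The triangle inequality gives (H3). Here the only condition on the outcomes is that the ideal forecasts have a finite mean.

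**Example 2.** Ensemble model output statistics (Gneiting et al., 2005) uses Example 1 with
$$\mu=\theta_1+\theta_2\bar x,\qquad\sigma=(\theta_3+\theta_4s^2)^{1/2},$$
where $\bar x$ and $s^2$ are the ensemble mean and variance. Assumption (H1) holds on compact sets on which $\theta_3>0$ and $\theta_4\ge0$. It also holds when $(\mu,\log\sigma)$ is the output of a neural network with bounded weights and inputs and with analytic activations, such as tanh, softplus or GELU.

**Example 3.** Take $P_a=\delta_a$ and let $S(F,y)$ be the squared difference between $y$ and the mean of $F$. Definition 1 is then nonlinear least squares, and $D_n(a)=(a-\mathbb E[Y_{n+T}\mid\mathcal F_n])^2$. If $\mathcal A$ is bounded, (H2) and (H3) hold when the outcomes have uniformly sub-exponential conditional tails.

They also hold for the logarithmic score of Gaussian forecasts, if these and the ideal forecasts are Gaussian with $(\mu,\sigma)$ in a fixed compact subset of $\mathbb R\times(0,\infty)$. In that case $\Lambda(y)$ is a multiple of $1+y^2$.

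## 3 An oracle inequality for dynamic forecasts

### 3.1 Main result

Define the cumulated divergences
$$R_n=\sum_{i=1}^n\mathbf{div}_S(\hat F_i,F^*_{i,T}),\qquad R_n(\theta)=\sum_{i=1}^n\mathbf{div}_S(f_\theta(X_i),F^*_{i,T}).$$

**Theorem 1.** *In Model 1, assume (H1)–(H3). There is a constant $C$, depending only on $g,\Theta,\mathcal X$ and $\kappa$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$R_n\le C\inf_{\theta\in\Theta}R_n(\theta)+C\,T\log\frac{2n}{\delta}\qquad\text{for all }n\ge1. \tag{1}$$

The infimum is taken separately for each horizon and each realization, so no limiting best parameter is needed. The estimates $\hat\theta_n$ need not converge either.

**Remark 1.** The constant comes from a compactness argument and is not explicit. The theorem concerns global minimization over all verified cases. It does not cover local optimization or sliding windows.

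### 3.2 A deterministic inequality for analytic models

A new covariate is troublesome when it separates two parameters that the earlier covariates hardly separate. The next result bounds how often this can occur.

**Theorem 2.** *Let $\Theta$ and $\mathcal X$ be compact, and let $g$ be real-analytic near $\Theta\times\mathcal X$. There is a constant $C_0$ such that, for all $n$, all $x_1,\dots,x_n\in\mathcal X$ and all $w_1,\dots,w_n\ge0$,*
$$\sum_{t=1}^n\ \sup_{\theta,\theta'\in\Theta}\ \frac{w_t|g(\theta,x_t)-g(\theta',x_t)|^2}{1+\sum_{i\le t}w_i|g(\theta,x_i)-g(\theta',x_i)|^2}\ \le\ C_0\log\Big(2+\sum_{t=1}^nw_t\Big). \tag{2}$$

For a linear model, (2) follows from the growth of the log-determinant of the design matrix, as in Lai and Wei (1982). The functions $g(\theta,\cdot)$ of an analytic model generally span an infinite-dimensional space. Our proof uses chains of ideals of convergent power series in place of the determinant.

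For $q=1$, the *$\varepsilon$-eluder dimension* of the model (Russo and Van Roy, 2013) is the largest length of a sequence $x_1,\dots,x_n$ with the following property. For some $\varepsilon'\ge\varepsilon$ and each $t$, there are $\theta,\theta'$ such that
$$\sum_{i<t}|g(\theta,x_i)-g(\theta',x_i)|^2\le\varepsilon'^2<|g(\theta,x_t)-g(\theta',x_t)|^2 .$$

**Corollary 1.** *Under the assumptions of Theorem 2 with $q=1$, the $\varepsilon$-eluder dimension is $O(\log(1/\varepsilon))$ as $\varepsilon\to0$.*

The usual confidence-set argument, combined with (2), would multiply the whole right-hand side of (1) by $\log n$. We remove this factor by discounting past information at random times, which is why Theorem 2 allows arbitrary weights.

## 4 Consequences and optimality

### 4.1 Long-term behaviour

The model is called *well specified* if $R_n(\theta^*)=0$ a.s. for some fixed $\theta^*\in\Theta$ and all $n$. For a strictly proper score, this means $F^*_{n,T}=f_{\theta^*}(X_n)$.

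**Corollary 2.** *Under (H1)–(H3), almost surely,*
$$\limsup_{n\to\infty}\frac{R_n}{n}\le C\limsup_{n\to\infty}\ \inf_{\theta\in\Theta}\frac{R_n(\theta)}{n}.$$
*If the model is well specified, then $\limsup_nR_n/\log n\le CT$ a.s. If in addition the setting is that of Example 1, then*
$$\sum_{i=1}^nW_1(\hat F_i,F^*_{i,T})^2=O(\log n)\quad a.s.$$

With Example 3, this gives the logarithmic prediction error of linear least squares for every well-specified analytic regression model on compact sets, without excitation.

### 4.2 The two terms of the bound

**Proposition 1.**

*(i) Consider the CRPS and the model $\mathcal N(\theta,1)$, $\theta\in[0,1]$. There is $c>0$ such that, for every $T$, there are well-specified processes indexed by $\theta$ for which*
$$\sup_\theta\ \mathbb E_\theta\sum_{i=1}^n\mathbf{div}_S(F_i,F^*_{i,T})\ge c\,T\log(n/T),\qquad n\ge T,$$
*whenever $F_i$ is a function of $Y_1,\dots,Y_i$.*

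*(ii) For every integer $M\ge1$, there are a model and a process satisfying (H1)–(H3), and an argmin forecaster, with $R_n=n$ and $\inf_\theta R_n(\theta)\le n/M$.*

### 4.3 Models that are not analytic

Modeste et al. (2023) assume a Lipschitz dependence on the parameter. Under a uniform version of this assumption, a well-specified argmin forecaster still satisfies $R_n/n\to0$. The rate, however, can be much slower.

**Theorem 3.**

*(i) In Model 1, assume (H2), (H3) and $|g(\theta,x)-g(\theta',x)|\le\kappa|\theta-\theta'|$ for all $\theta,\theta',x$. Put $\beta_n=\inf_\theta R_n(\theta)+T\log(2n/\delta)$. There is $C=C(\Theta,\kappa)$ such that, with probability at least $1-\delta$,*
$$R_n\le C\big(\beta_n+n^{k/(k+2)}\beta_n^{2/(k+2)}\big)\qquad\text{for all }n\ge1.$$

*(ii) Let $T=1$, $\Theta=[0,1]^k$ and $S=\mathrm{CRPS}$. There are a model with $\mathcal X$ compact and $g$ continuous and piecewise linear, and a constant $c>0$, with the following property. For every large $n$, some well-specified process satisfies (H2) and (H3) with a fixed $\kappa$, and every argmin forecaster has*
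$$\mathbb ER_n\ge c\,n^{k/(k+2)} .$$
*The same holds for a model with $g$ of class $C^\infty$, with the lower bound $\exp(c\sqrt{\log n})$.*

The piecewise linear model in (ii) is a fixed ReLU network. Hence Example 2 does not extend to this activation.

## 5 Proofs

### 5.1 Proofs of Theorem 2 and Corollary 1

Put $\mathcal K=\Theta\times\Theta\subset\mathbb R^p$, with $p=2k$, and $\mathcal V=\mathcal X\times\{e\in\mathbb R^q:|e|=1\}$. For $\vartheta=(\theta,\theta')$ and $v=(x,e)$, let
$$\Phi(\vartheta,v)=\langle e,g(\theta,x)-g(\theta',x)\rangle .$$
This function extends holomorphically to a complex neighbourhood of the compact set $\mathcal K\times\mathcal V$.

A *member* is a function $G=c\,\Phi(\cdot,v)$ with $v\in\mathcal V$ and *coefficient* $c\in\mathbb R$. Set $G_0=1$. Members $G_1,\dots,G_n$ form an *$A$-chain* if, for every $t\ge1$, there is $\vartheta_t\in\mathcal K$ with
$$|G_t(\vartheta_t)|\ge A\max_{0\le i<t}|G_i(\vartheta_t)| .$$

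**Lemma 1.** *There are $A>1$ and $C_1$ such that every $A$-chain whose coefficients are bounded in absolute value by $W\ge2$ has length at most $C_1\log W$.*

We use three classical facts; see de Jong and Pfister (2000), and also Galligo (1979) for the third. Write $\mathbb C\{y\}$ for the ring of convergent power series in $y=(y_1,\dots,y_N)$.

- **Noetherianity.** The local ring $\mathbb C\{y\}$ is Noetherian. By Krull's theorem, each ideal $J$ equals $\bigcap_r(J+\mathfrak m^r)$, where $\mathfrak m$ is the maximal ideal.
- **Dickson's lemma.** A set $E\subset\mathbb N^N$ with $E+\mathbb N^N=E$ is a finite union of sets $\alpha+\mathbb N^N$. There is no infinite strictly increasing sequence of such sets.
- **Grauert–Hironaka division.** Order exponents by a linear form with positive coefficients, breaking ties lexicographically. Let $b_1,\dots,b_r\in\mathbb C\{y\}$ be nonzero, with smallest exponents $\alpha_1,\dots,\alpha_r$. Every $h\in\mathbb C\{y\}$ can be written $\sum_iq_ib_i+\tilde h$, where $q_i,\tilde h\in\mathbb C\{y\}$ and no exponent of $\tilde h$ lies in $\bigcup_i(\alpha_i+\mathbb N^N)$.

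Obtaining uniform bounds from an ultrafilter follows van den Dries and Schmidt (1984). The normalization in Step 2 is a standard device from Denef and van den Dries (1988).

*Proof of Lemma 1.* **Step 1: reduction to finitely many rules.** A *configuration* $\gamma$ consists of an integer $t\ge1$, members $G_i=c_i\Phi(\cdot,v_i)$ for $1\le i\le t$, and a point $\vartheta\in\mathcal K$. Its *ratio* is $|G_t(\vartheta)|/\max_{0\le i<t}|G_i(\vartheta)|$.

A *rule* consists of a point $\vartheta_0\in\mathcal K$, numbers $r,\varepsilon>0$, and finitely many functions $a_1,\dots,a_m$. These functions are holomorphic near the closed polydisc of radius $r$ around $(\vartheta_0,0)\in\mathbb C^p\times\mathbb C^l$, for some $l$. Write $\|\cdot\|_r$ for the supremum norm on the polydisc of radius $r$ around $\vartheta_0$. We require $r$ to be so small that all $\Phi(\cdot,v)$ are holomorphic and uniformly bounded there.

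Given a rule and a configuration, define for $0\le s\le t$ and $\lambda>0$
$$\mathcal H_s(\lambda)=\Big\{H=\lambda^{-1}\sum_{j=1}^ma_j(\cdot,z)\,G_{i_j}\ :\ |z|_\infty\le r,\ \ 0\le i_j\le s,\ \ \|H\|_r\le1\Big\}.$$
This set is compact, increases with $s$, and involves only $G_0,\dots,G_s$. The rule *detects* the configuration if, for some $\lambda\in\{1,2,4,\dots\}$, an element of $\mathcal H_t(\lambda)$ is at $\|\cdot\|_{r/2}$-distance at least $\varepsilon$ from $\mathcal H_{t-1}(\lambda)\cup\{0\}$.

*Claim: there are $A>1$ and finitely many rules such that every configuration of ratio at least $A$ is detected by one of them.*

The claim implies the lemma. Each initial segment of an $A$-chain is detected by some rule, at some scale $\lambda$, through some function $H_t$. For a given rule, $\varepsilon\le\|H_t\|_r\le CW/\lambda$, so only $O(\log W)$ scales occur. For a given rule and scale, the functions $H_t$ are $\varepsilon$-separated for $\|\cdot\|_{r/2}$ and satisfy $\|H_t\|_r\le1$. By Montel's theorem, their number is bounded in terms of the rule alone.

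Suppose the claim is false. Then the sets $\{\gamma:\text{the ratio is at least }A\}$ and $\{\gamma:\text{a given rule does not detect }\gamma\}$ have the finite intersection property. Let $\mathcal U$ be an ultrafilter on the set of configurations that contains all of them. Below, limits are taken along $\mathcal U$. Statements about objects depending on $\gamma$, including equalities, are meant on a set of $\mathcal U$.

**Step 2: a ring of germs.** The point $\vartheta(\gamma)$ has a limit $\vartheta_0\in\mathcal K$, which we take as the origin. A *scalar* is a complex function of $\gamma$. It is *finite* if it is bounded on a set of $\mathcal U$.

Let $\mathcal R$ consist of the families of germs
$$H_\gamma=h(\cdot,z(\gamma)),\qquad h\in\mathbb C\{\vartheta,z\},\quad z(\gamma)\to0,$$
where the number of variables $z$ is arbitrary but does not depend on $\gamma$. This is a ring containing the finite scalars. The *reduction* $\bar H=h(\cdot,0)$ is well defined, since its Taylor coefficients are the limits of those of $H_\gamma$.

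The scalar multiples of elements of $\mathcal R$ form an $\mathcal R$-module $\mathcal M$: to add two of them, factor out the larger scalar. We have the following normalization.

(N) *Every nonzero element of $\mathcal M$ equals $\lambda H$, where $\lambda$ is a scalar and $H\in\mathcal R$ has a Taylor coefficient equal to $1$.*

To prove it, write $h=\sum_\alpha h_\alpha(z)\vartheta^\alpha$. The ideal of $\mathbb C\{z\}$ generated by all $h_\alpha$ is generated by those with $\alpha$ in a finite set $I$. Krull's theorem gives $h=\sum_{\alpha\in I}h_\alpha u_\alpha$ with $u_\alpha\in\mathbb C\{\vartheta,z\}$. Choose $\alpha_0\in I$ maximizing $|h_\alpha(z(\gamma))|$. The quotients $h_\alpha(z(\gamma))/h_{\alpha_0}(z(\gamma))$ are finite scalars. Hence $h(\cdot,z(\gamma))/h_{\alpha_0}(z(\gamma))$ lies in $\mathcal R$, and its coefficient at $\alpha_0$ is $1$. This proves (N).

In particular, an element of $\mathcal M$ whose Taylor coefficients are all finite belongs to $\mathcal R$.

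Since $\mathcal V$ is compact, $G_{i(\gamma)}\in\mathcal M$ for every choice of indices $0\le i(\gamma)\le t(\gamma)$. Let $L$ be the $\mathcal R$-module generated by all choices with $i(\gamma)<t(\gamma)$. Put $G=G_{t(\gamma)}$ and $L'=L+\mathcal RG$.

Then $G\notin L$. Otherwise $G$ would be a combination of a fixed number of earlier functions $G_i$, with bounded coefficients, on a fixed polydisc containing $\vartheta(\gamma)$. The ratio would then be bounded, contrary to the choice of $\mathcal U$.

**Step 3: a scale at which the module grows.** For a nonzero scalar $\lambda$, consider the ideal
$$I(\lambda)=\{\bar H:\ H\in\mathcal R,\ \lambda H\in L\}\subset\mathbb C\{\vartheta\}.$$
Let $E(\lambda)$ be the set of smallest exponents of its nonzero elements, exponents being ordered by total degree and then lexicographically. We have $E(\lambda)+\mathbb N^p=E(\lambda)$. If $\lambda'/\lambda$ is finite, then $I(\lambda)\subset I(\lambda')$. We show that
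$$\text{there are }\lambda\ne0\text{ and }H\in\mathcal R\text{ with }\lambda H\in L'\text{ and }\bar H\notin I(\lambda). \tag{3}$$

Assume that (3) fails. Let $\lambda H\in L'\setminus L$ be normalized as in (N); the element $G$ provides a first example. Then $0\ne\bar H\in I(\lambda)$. By Dickson's lemma, there are $B_1,\dots,B_s\in\mathcal R$, with $\lambda B_i\in L$, whose reductions have smallest exponents $\alpha_i$ satisfying $E(\lambda)=\bigcup_i(\alpha_i+\mathbb N^p)$.

Represent $H$ and the $B_i$ by series $h$ and $b_i$ in common variables $(\vartheta,z)$. Give weight $1$ to the variables $\vartheta$, and a weight exceeding the total degrees of all $\alpha_i$ to the variables $z$. The smallest exponent of $b_i$ is then $(\alpha_i,0)$. Division gives $h=\sum_iq_ib_i+\tilde h$, where $\tilde h$ has no monomial $\vartheta^\alpha z^\beta$ with $\alpha\in E(\lambda)$.

The element $\lambda\tilde h(\cdot,z(\gamma))$ again lies in $L'\setminus L$. Normalize it as $\lambda'H'$. The scalar $\lambda'/\lambda$ is a Taylor coefficient of $\tilde h(\cdot,z(\gamma))$, so it is finite, and $E(\lambda)\subset E(\lambda')$. The reduction $\bar H'$ is nonzero and has no exponent in $E(\lambda)$. Since (3) fails, $\bar H'\in I(\lambda')$, and therefore $E(\lambda)\subsetneq E(\lambda')$. Iterating contradicts Dickson's lemma. This proves (3).

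**Step 4: construction of a rule.** Take $\lambda$ and $H$ from (3). We have $\bar H\ne0$. The scalar $\lambda$ is not finite, because $G_0=1\in L$. Write
$$\lambda H=\sum_{j=1}^ma_j(\cdot,z(\gamma))\,G_{i_j(\gamma)},\qquad a_j\in\mathbb C\{\vartheta,z\},\quad z(\gamma)\to0 .$$
Choose $r$ so small that these data define a rule for every $\varepsilon$, and that $\|H\|_r\le M$ for some constant $M$. Replace $\lambda$ by the power of two in $[M|\lambda|,2M|\lambda|)$, and rescale $H$ so that $\lambda H$ is unchanged. Property (3) is preserved, and now $\lambda\ge1$ and $H\in\mathcal H_t(\lambda)$.

For every $\varepsilon$, this rule fails to detect $\gamma$, whereas $\|H\|_{r/2}\to\|\bar H\|_{r/2}>0$. Hence a nearest point $H'$ of $\mathcal H_{t-1}(\lambda)$ satisfies $\|H-H'\|_{r/2}\to0$.

The parameter $z'(\gamma)$ of $H'$ has a limit in the closed polydisc. Expanding at this limit shows that $a_j(\cdot,z'(\gamma))\in\mathcal R$, so $\lambda H'\in L$. Since $\|H'\|_r\le1$, the Cauchy estimates and (N) give $H'\in\mathcal R$. The Cauchy estimates also give $\bar H'=\bar H$. Thus $\bar H\in I(\lambda)$, which contradicts (3). The claim follows. □

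**Lemma 2.** *There are constants $m$, $\Sigma$ and $N_0$ with the following properties.*

*(i) Among any $m+1$ members, repetitions allowed, one satisfies $|G_i|\le A\max_{j\ne i}|G_j|$ on $\mathcal K$.*

*(ii) For any members $G_1,\dots,G_n$, the numbers $\sigma_i=\sup_{\mathcal K}G_i^2/(1+\sum_{j=1}^nG_j^2)$ have sum at most $\Sigma$.*

*(iii) Let $\psi:\mathcal X\to[0,\infty)$ be such that the pseudo-distance*
$$\rho(\theta,\theta')=\sup_x\psi(x)|g(\theta,x)-g(\theta',x)|$$
*is finite. Then every closed $\rho$-ball in $\Theta$ is covered by $N_0$ closed balls of half its radius.*

Part (i) bounds a version of the star number (see Li et al., 2022). The sum in (ii) is a total sensitivity in the sense of Langberg and Schulman (2010).

*Proof.* (i) Suppose that each of $G_1,\dots,G_s$ satisfies $|G_i(\vartheta_i)|>A\max_{j\ne i}|G_j(\vartheta_i)|$ at some point $\vartheta_i$. After a common rescaling, we may also assume $|G_i(\vartheta_i)|\ge A$. Then
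$$G_1,\dots,G_s,\ AG_1,\dots,AG_s,\ \dots,\ A^{l-1}G_1,\dots,A^{l-1}G_s$$
is an $A$-chain. Lemma 1 gives $sl\le C_1l\log A+O(1)$ as $l\to\infty$, so $s\le C_1\log A$. Take $m=\lceil C_1\log A\rceil$.

(ii) Discard the indices with $\sigma_i=0$. Put $\sigma=\sum_i\sigma_i$ and $\tilde G_i=G_i/\sqrt{\sigma_i}$. Draw independent indices $I_0,\dots,I_m$ with probabilities $\sigma_i/\sigma$. By (i) and symmetry, the event
$$|\tilde G_{I_0}|\le A\max_{j\ge1}|\tilde G_{I_j}|\quad\text{on }\mathcal K$$
has probability at least $1/(m+1)$. The same lower bound holds conditionally on $I_0=i$, for some $i$. For this $i$, pointwise on $\mathcal K$,
$$\frac{\tilde G_i^2}{m+1}\le A^2m\,\mathbb E\,\tilde G_{I_1}^2=\frac{A^2m}{\sigma}\sum_jG_j^2 .$$
Divide by $1+\sum_jG_j^2$ and take the supremum. This gives $\sigma\le m(m+1)A^2$.

(iii) It suffices to bound the number $N$ of points $\theta_1,\dots,\theta_N$ that lie within $R$ of a point $\theta_0$ and have mutual distances greater than $R/2$. For $i<j$, choose a function $\varphi_{ij}=\psi(x)\langle e,g(\cdot,x)-g(\theta_0,x)\rangle$, with $|e|=1$, such that $|\varphi_{ij}(\theta_i)-\varphi_{ij}(\theta_j)|>R/2$. All values $\varphi_{ij}(\theta_l)$ lie in $[-R,R]$.

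Split this interval into $\lceil4A\rceil$ equal pieces. Colour each triple $i<j<l$ by the pieces containing $\varphi_{ij}(\theta_l)$ and $\varphi_{jl}(\theta_i)$. If $N$ exceeds a constant depending only on $A$ and $m$, Ramsey's theorem gives $2m+2$ indices whose triples all have the same colour. Relabel them $1,\dots,2m+2$ in increasing order, and set
$$G_a(\theta,\theta')=\varphi_{2a-1,2a}(\theta)-\varphi_{2a-1,2a}(\theta'),\qquad\vartheta_a=(\theta_{2a-1},\theta_{2a}).$$
Then $|G_a(\vartheta_a)|>R/2$, and $|G_b(\vartheta_a)|\le R/(2A)$ for $b\ne a$. This contradicts (i). □

*Proof of Theorem 2.* Adding the $q$ coordinates one at a time reduces (2) to the following statement. For members $G_t=\sqrt{w_t}\,\Phi(\cdot,v_t)$ with $w_t>0$, put $S_t=1+\sum_{i=1}^tG_i^2$ and $W=\sum_tw_t$. Then
$$\sum_t\sup_{\mathcal K}G_t^2/S_t\le C\log(2+W).$$

Let $A'=1+(\Sigma+1)A^2$ and $t_0=0$. Let $t_j$ be the first time at which $\sup_{\mathcal K}S_t/S_{t_{j-1}}>A'$, and suppose that $t_1,\dots,t_J$ occur by time $n$. Each term with $t=t_j$ is at most $1$. Strictly between two such times, and after the last one, $S_t$ varies by a factor of at most $A'$. By Lemma 2(ii), each of these blocks contributes at most $A'\Sigma$. It remains to bound $J$.

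Fix $j\ge1$ and a point $\vartheta_j$ at which $S_{t_j}>A'S_{t_{j-1}}$. For $i\le t_j$, let
$$\sigma_i'=\sup_{\mathcal K}\frac{G_i^2}{S_{t_j}}+\frac{w_i}{W}.$$
These numbers have sum at most $\Sigma+1$. Hence one of the members $G_i/\sqrt{\sigma_i'}$, which we call $H_j$, satisfies
$$H_j(\vartheta_j)^2\ge\frac{S_{t_j}(\vartheta_j)-1}{\Sigma+1}\ge A^2S_{t_{j-1}}(\vartheta_j).$$
Also $H_j^2\le S_{t_j}$ on $\mathcal K$, and the coefficient of $H_j$ is at most $\sqrt W$. So $H_1,\dots,H_J$ is an $A$-chain, and Lemma 1 gives $J\le C\log(2+W)$. □

*Proof of Corollary 1.* Take $w_t=\varepsilon'^{-2}$. Every term of (2) is then at least $1/3$, so $n\le3C_0\log(2+n/\varepsilon^2)$. □

### 5.2 Proof of Theorem 1

Constants denoted by $C$ depend only on $g,\Theta,\mathcal X,\kappa$. Fix a horizon $n$ and a deterministic $\theta^\circ\in\Theta$. Let $a_i(\theta)=g(\theta,X_i)$ and $D=1+\sup|g(\theta,x)-g(\theta',x)|^2$, and define
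$$d_i(\theta,\theta')=\frac{|a_i(\theta)-a_i(\theta')|^2}{T},\qquad e_i=\frac{2\kappa}{T}\,\mathbf{div}_S(f_{\theta^\circ}(X_i),F^*_{i,T}),$$
$$\ell_i(\theta)=\frac\kappa T\Big(S(f_\theta(X_i),Y_{i+T})-S(f_{\theta^\circ}(X_i),Y_{i+T})\Big).$$
When a function of two parameters is written with one argument, the second is $\theta^\circ$.

Let $\xi_i(\theta)=\mathbb E[\ell_i(\theta)\mid\mathcal F_i]-\ell_i(\theta)$, where the conditional expectation is the integral against $F^*_{i,T}$. By (H3) and (H2),
$$\ell_i(\theta)\ge d_i(\theta)-e_i-\xi_i(\theta),\qquad|\xi_i(\theta)-\xi_i(\theta')|\le\frac{\kappa^2}{T}|a_i(\theta)-a_i(\theta')|\,\Lambda_i . \tag{4}$$
Here $\Lambda_i=\big(\Lambda(Y_{i+T})+\mathbb E[\Lambda(Y_{i+T})\mid\mathcal F_i]\big)/\kappa$, so that $\mathbb E[e^{\Lambda_i}\mid\mathcal F_i]\le4$.

Put $L_t=\sum_{i\le t}\ell_i$ and $\mu_t=\min_\Theta L_t$. Then $\mu_0=0$, $\mu_t\le L_t(\theta^\circ)=0$ and $L_t(\hat\theta_t)\le\mu_t+\kappa$.

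**Step 1: epochs.** Let $K\ge(1+2D)^2$ be a constant to be chosen in Step 4. Until then, no constant $C$ depends on $K$.

We construct stopping times $s_j\le n$ and $\mathcal F_{s_j+T}$-measurable continuous functions $Q_j\ge0$ on $\Theta^2$, vanishing on the diagonal, such that
$$L_{s_j}(\theta)-\mu_{s_j}\ge Q_j(\theta)-1\qquad\text{for all }\theta. \tag{5}$$
Start from $s_0=0$ and $Q_0=0$. Given $s_j<n$ and $Q_j$, let
$$\lambda_j(x)=\sup_{\theta,\theta'}\frac{|g(\theta,x)-g(\theta',x)|^2}{T\,(1+Q_j(\theta,\theta'))}\le D,$$
$$s_{j+1}=n\wedge\inf\Big\{t\ge s_j+T:\ \sum_{i=s_j+T}^t\lambda_j(X_i)>K\Big\}.$$
This is a stopping time. Epoch $j$ consists of the indices $s_j<i\le s_{j+1}$. Such an index is *regular* if $i\ge s_j+T$, and *initial* otherwise. The sum of $\lambda_j(X_i)$ over the regular indices is at most $2K$.

For $s_j\le t\le s_{j+1}$, let $N_t=Q_j+\sum_{s_j<i\le t}d_i$. Define
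$$Z_j=\sup_{\theta,\ s_j\le t\le s_{j+1}}\Big(\Big|\sum_{s_j<i\le t}\xi_i(\theta)\Big|-\tfrac12N_t(\theta)\Big)\ge0,$$
$$V_j=1+Z_j+\sum_{s_j<i\le s_{j+1}}e_i,\qquad B_j=V_j+\mu_{s_{j+1}}-\mu_{s_j}.$$
By (4) and (5), for $s_j\le t\le s_{j+1}$,
$$L_t(\theta)-\mu_t\ge\tfrac12N_t(\theta)-(V_j+\mu_t-\mu_{s_j}). \tag{6}$$
Let $\theta'$ minimize $L_{s_{j+1}}$. Then (6) gives $N_{s_{j+1}}(\theta')\le2B_j$, and in particular $B_j\ge0$. Set
$$Q_{j+1}=\frac{N_{s_{j+1}}}{2(1+B_j)} .$$
This function is $\mathcal F_{s_{j+1}+T}$-measurable. The left side of (6) is nonnegative, so dividing (6) at $t=s_{j+1}$ by $1+B_j$ proves (5) for $j+1$.

Let $J$ be the first index with $s_J=n$. By telescoping,
$$\sum_{j<J}B_j=\sum_{j<J}V_j+\mu_n\le\sum_{j<J}V_j . \tag{7}$$

**Step 2: forecast errors in an epoch.** With $\theta'$ as above and $s_j\le t\le s_{j+1}$,
$$\mu_t\le L_t(\theta')\le\mu_{s_{j+1}}+\sum_{t<i\le s_{j+1}}\big(e_i+\xi_i(\theta')\big)\le\mu_{s_{j+1}}+2B_j+2V_j .$$
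The last inequality uses $\big|\sum_{t<i\le s_{j+1}}\xi_i(\theta')\big|\le N_{s_{j+1}}(\theta')+2Z_j$. Substituting into (6) gives
$$Q_j(\hat\theta_t)\le2\kappa+6B_j+4V_j .$$

For a regular index $i$, this bound applies at $t=i-T$, and
$$d_i(\hat\theta_{i-T})\le\lambda_j(X_i)\big(1+Q_j(\hat\theta_{i-T})\big).$$
The initial indices of an epoch contribute at most $D$ in total. Using (7) and $V_j\ge1$, we obtain
$$\sum_{i=1}^nd_i(\hat\theta_{i-T})\le CK\sum_{j<J}V_j . \tag{8}$$

**Step 3: the noise in an epoch.** Define $Z_j'$ like $Z_j$, with the sums of $\xi_i$ and $d_i$ restricted to regular indices. For $j\ge J$, put $s_j=n$ and $Z_j'=0$. We show that
$$\mathbb E\big[e^{Z_j'/C}\mid\mathcal F_{s_j+T}\big]\le K. \tag{9}$$

Work conditionally on $\mathcal F_{s_j+T}$. In the proof of (9), sums run over the regular indices of epoch $j$, and $M_t(\theta)=\sum_{i\le t}\xi_i(\theta)$. The pseudo-distance
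$$\rho(\theta,\theta')=\sqrt{2K/T}\ \sup_{x:\ \lambda_j(x)>0}\frac{|g(\theta,x)-g(\theta',x)|}{\sqrt{\lambda_j(x)}}$$
satisfies
$$\sum_id_i(\theta,\theta')\le\rho(\theta,\theta')^2\le2K\big(1+Q_j(\theta,\theta')\big). \tag{10}$$
It is measurable, since the supremum may be taken over a countable dense set of covariates. By continuity, we may also restrict $\theta$ to a countable dense set $\Theta_0\subset\Theta$.

For $l\ge0$, greedy selection in $\Theta_0$ gives an $\mathcal F_{s_j+T}$-measurable net $\mathcal N_l$. Its points are more than $2^{-l}$ apart, and each $\theta\in\Theta_0$ is within $2^{-l}$ of some $\pi_l\theta\in\mathcal N_l$. By Lemma 2(iii), for each integer $b\ge0$, at most $N_0^{\,b+l+2}$ points of $\mathcal N_l$ lie within $2^{b+1}$ of $\theta^\circ$.

We use Lemma 3 of Appendix A in two ways.

- For $\theta\in\mathcal N_0$, apply part (a) to $\zeta_i=\pm\eta T\xi_i(\theta)$, with $\eta=1/(64\kappa^4\sqrt D)$.
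- For $\theta\in\mathcal N_l$ and $\theta'\in\mathcal N_{l+1}$ with $\rho(\theta,\theta')\le2^{1-l}$, apply part (b) to $\zeta_i=\pm2^{l-1}\kappa^{-2}T\big(\xi_i(\theta)-\xi_i(\theta')\big)$.

In both cases $\zeta_i=0$ outside the regular indices, and the hypotheses follow from (4) and (10). Take a union bound over $b$, $l$ and the net points. With conditional probability at least $1-Ce^{-u}$, the following holds for all $b,l,t$ and all $\theta\in\Theta_0$ with $\rho(\theta,\theta^\circ)\le2^b$:
$$|M_t(\pi_0\theta)|\le\tfrac14\sum_{i\le t}d_i(\pi_0\theta)+C(1+b+u),$$
$$|M_t(\pi_{l+1}\theta)-M_t(\pi_l\theta)|\le C2^{-l}(1+b+l+u).$$

By (4) and (10), $M_t(\pi_l\theta)\to M_t(\theta)$ and $\sum_{i\le t}d_i(\pi_0\theta)\le2\sum_{i\le t}d_i(\theta)+2$. Summing over $l$ therefore gives
$$|M_t(\theta)|\le\tfrac12\sum_{i\le t}d_i(\theta)+C(1+b+u).$$
By (10), we may take $b\le1+\frac12\log_2\big(2K(1+Q_j(\theta))\big)$. Since $C\log(1+Q)-Q/2$ is bounded above for $Q\ge0$, we get $Z_j'\le C(\log K+u)$ on this event. Integrating this tail bound and enlarging $C$ proves (9).

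The variable $Z_j'$ is $\mathcal F_{s_{j+1}+T}$-measurable. By (9) and the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-u}$,
$$\sum_{j<J}Z_j'\le C(J\log K+u).$$

By (4), $Z_j-Z_j'$ is at most $C/T$ times the sum of $\Lambda_i$ over the initial indices of epoch $j$. The event that $i$ is initial belongs to $\mathcal F_i$. Successive conditioning within each residue class modulo $T$, followed by Hölder's inequality, gives
$$\mathbb E\exp\Big(\frac1T\sum_{i\le n,\ i\text{ initial}}(\Lambda_i-\log4)\Big)\le1 .$$
There are at most $JT$ initial indices. Put $\mathcal E=\sum_{i\le n}e_i$. We conclude that, with probability at least $1-2e^{-u}$,
$$\sum_{j<J}V_j\le C(J\log K+u)+\mathcal E. \tag{11}$$

**Step 4: the number of epochs.** Let $\Pi_j=\prod_{l<j}2(1+B_l)$. Give the weight $w_i=\Pi_j/T$ to each index $i$ of epoch $j$. By induction on $j$, for $t$ in that epoch,
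$$\sum_{i\le t}w_i|a_i(\theta)-a_i(\theta')|^2=\Pi_jN_t(\theta,\theta').$$

For a regular $t$, let $l_t=\sum_{i=s_j+T}^t\lambda_j(X_i)$. Then $1+N_t\le(1+Q_j)(1+D+l_t)$. Hence the term of index $t$ in (2), with $x_i=X_i$, is at least
$$\frac{l_t-l_{t-1}}{1+D+l_t}\ge\frac{l_t-l_{t-1}}{1+2D+l_{t-1}} .$$
Every epoch except possibly the last thus contributes at least
$$\int_0^K\frac{\mathrm dv}{1+2D+v}\ge\frac12\log K .$$
Theorem 2 holds pathwise. Together with (7) and the concavity of the logarithm, it gives
$$\frac{J-1}{2}\log K\le C_0\log(3n)+C_0J\log\Big(2+\frac2J\sum_{j<J}V_j\Big). \tag{12}$$

Suppose that (11) holds and that $J\ge u+\mathcal E$. The last logarithm in (12) is then at most $\log(C\log K)$. Now fix $K$ so large that
$$C_0\log(C\log K)\le\tfrac14\log K .$$
Inequality (12) yields $J\le C\log(2n)$. So on the event (11), we always have $J\le u+\mathcal E+C\log(2n)$. By (8) and (11), with probability at least $1-2e^{-u}$,
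$$\sum_{i=1}^nd_i(\hat\theta_{i-T})\le C\big(\mathcal E+u+\log(2n)\big). \tag{13}$$

**Step 5: uniformity.** Since $T\mathcal E=2\kappa R_n(\theta^\circ)$, inequality (13) and the second part of (H3) give
$$R_n\le CR_n(\theta^\circ)+CT\big(u+\log(2n)\big).$$
Let $\Theta_n\subset\Theta$ be a Euclidean $1/n$-net with at most $Cn^k$ points. The map $g$ is Lipschitz on $\Theta\times\mathcal X$, so (H3) implies
$$\min_{\theta^\circ\in\Theta_n}R_n(\theta^\circ)\le\kappa\inf_{\theta\in\Theta}R_n(\theta)+C .$$
Take $u=\log\big(4n^2\,\mathrm{card}(\Theta_n)/\delta\big)$. A union bound over $\theta^\circ\in\Theta_n$ and $n\ge1$ proves (1). □

### 5.3 Proofs of Section 4

*Proof of Corollary 2.* Almost surely, (1) holds for some $\delta\in\{1/2,1/3,\dots\}$. This gives the first two assertions. In Example 1, we have $W_1(P_a,P_b)^2\le C|a-b|^2\le C'\,\mathbf{div}_S(P_a,P_b)$, which gives the third. □

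*Proof of Proposition 1.* (i) Let $Y_i=\theta+\varepsilon_{\lceil i/T\rceil}$, with independent standard Gaussian variables $\varepsilon_j$, and use the natural filtration. The ideal forecast is $\mathcal N(\theta,1)$.

Given a forecast $F_i$, let $\tilde\theta_i\in[0,1]$ be the smallest parameter whose distribution function is closest to $F_i$ in $L^2$. The triangle inequality and Example 1 give
$$|\tilde\theta_i-\theta|^2\le C\,\mathbf{div}_S(F_i,\mathcal N(\theta,1)).$$
The estimator $\tilde\theta_i$ uses $\lceil i/T\rceil$ independent observations. Fix a smooth prior density on $[0,1]$ that vanishes at the endpoints and has finite Fisher information $I_0$. By the van Trees inequality (Gill and Levit, 1995), the Bayes mean squared error is at least $1/(\lceil i/T\rceil+I_0)$. Summing over $i$ proves the bound.

(ii) Take $\Theta=\mathcal X=\{1,\dots,M\}$ and $g(\theta,x)=\mathbf 1_{\{\theta=x\}}$, which has a locally constant, hence analytic, extension. Use least squares, with $T=1$ and $Y_n=0$. Let $\hat\theta_n$ be the smallest minimizer, and put $X_n=\hat\theta_{n-1}$. Then $R_n=n=\sum_\theta R_n(\theta)$. □

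*Proof of Theorem 3.* (i) This is a pigeonhole argument of the kind used by Russo and Van Roy (2013). Keep the notation of Section 5.2.

Apply Lemma 3(a) at the points of a Euclidean $1/n$-net. The discretization error is controlled by (4) and by the bound $\sum_{i\le n}\Lambda_i\le n(u+\log4)$. By Jensen's and Markov's inequalities, this bound fails with probability at most $e^{-u}$. Thus, with probability at least $1-2e^{-u}$, for all $\theta$ and $t\le n$,
$$\sum_{i\le t}\xi_i(\theta)\le\tfrac12\sum_{i\le t}d_i(\theta)+C\big(u+\log(2n)\big).$$
Since $L_t(\hat\theta_t)\le\kappa$, it follows that
$$\sum_{i\le t}d_i(\hat\theta_t)\le\beta:=C\big(\mathcal E+u+\log(2n)\big).$$

Partition $\Theta$ into at most $Cr^{-k}$ cells of diameter at most $r\le1$. For a visited cell, let $t\le n-T$ be the last index such that $\hat\theta_t$ lies in it. Consider the indices $i\le n$ such that $\hat\theta_{i-T}$ lies in this cell. At most $T$ of them exceed $t$, and these contribute at most $D$. The others satisfy
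$$d_i(\hat\theta_{i-T})\le2d_i(\hat\theta_t)+2\kappa^2r^2/T .$$
Summing over the cells gives $\sum_id_i(\hat\theta_{i-T})\le C(r^{-k}\beta+nr^2/T)$. Take $r=1\wedge(T\beta/n)^{1/(k+2)}$ and conclude as in Step 5.

(ii) For $a\in[0,1]$, let $P_a$ be the law on $\{-1,1\}$ with mean $a$. Then $\mathrm{CRPS}(P_a,y)=(a-y)^2/2$. Let $\mathcal X=[0,1]^k\times[0,1/2]$ and
$$g(\theta,(z,r))=h(r)\,\varphi\big((\theta-z)/r\big)\quad\text{for }r>0,\qquad g(\theta,(z,0))=0 .$$
Here $\varphi$ takes values in $[0,1]$, equals $1$ at the origin and vanishes outside $(-1,1)^k$. The choice $h(r)=r$ and $\varphi=(1-|\cdot|_\infty)_+$ gives the piecewise linear model $g=(r-|\theta-z|_\infty)_+$. A smooth $\varphi$ with $h(r)=\exp(-\log^2r)$ gives a $C^\infty$ model.

Let the $Y_i$ be independent fair signs, with their natural filtration. For a large integer $N$, put $r=1/(2N)$, $h=h(r)$ and $\tau=\lceil h^{-2}\rceil$. Divide $\Theta$ into $M=N^k$ equal cubes, with centres $z_1,\dots,z_M$.

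The covariates go through $M$ stages. During stage $j$, the covariate is $(z_j,r)$. If $W_t$ is the sum of the first $t$ outcomes of the stage, its length is
$$\sigma_j=\inf\{t\ge2\tau:\ |W_t|\le2\sqrt t\}.$$
After the last stage, the covariate is $(0,0)$. The covariates are adapted, the model is well specified with $\theta^*=0$, and (H2) and (H3) hold with a fixed $\kappa$.

We first check that $\mathbb E\sigma_j\le4\tau$. Let $\sigma=\sigma_j\wedge l$ with $l>2\tau$. On the event $\{\sigma>2\tau\}$, for large $\tau$,
$$|W_\sigma|\ge2\sqrt{\sigma-1}-1\ge\sqrt{2\sigma}.$$
Therefore $\mathbb E\sigma=\mathbb EW_\sigma^2\ge2\mathbb E\sigma-4\tau$, and we let $l\to\infty$.

Let $\theta$ lie in cube $j$, and put $a=g(\theta,(z_j,r))$. After $t$ outcomes of stage $j$, twice the total score of $\theta$, minus twice that of $\theta^*$, equals $ta^2-2aW_t$. This quantity is at least $-4$ in the completed cubes, and it is zero in the unvisited ones.

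Suppose that, in the current stage, $\tau\le t<2\tau$ and $5\sqrt\tau\le W_t\le6\sqrt\tau$. At the centre of the current cube, the quantity is at most $2\tau h^2-10h\sqrt\tau\le-8$. By Definition 1, its value at the estimator is at most $-6$. The estimator therefore lies in the current cube and has $a\ge3/W_t\ge1/(2\sqrt\tau)$. The next forecast has divergence $a^2/2\ge1/(8\tau)$.

By the central limit theorem, this event has probability bounded below, uniformly in $t\in[\tau,2\tau)$. So the first $2\tau$ forecasts of each stage have expected total divergence at least some $c>0$, conditionally on the earlier stages. By Markov's inequality, each stage starts by time $8\tau M$ with probability at least $1/2$. Hence
$$\mathbb ER_n\ge cM/2\qquad\text{whenever }n\ge10\tau M .$$
Choose the largest $N$ satisfying this constraint. In the first model $N$ has order $n^{1/(k+2)}$, and in the second $\log N$ has order $\sqrt{\log n}$. □

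## A Lagged martingale differences

The following lemma uses the standard splitting of a lagged sequence into $T$ martingales. Its constants do not depend on $T$.

**Lemma 3.** *For $1\le i\le n$, let $\zeta_i$ be $\mathcal F_{i+T}$-measurable with $\mathbb E[\zeta_i\mid\mathcal F_i]=0$. Assume that $|\zeta_i|\le b_i\Lambda_i$, where $b_i\ge0$ is $\mathcal F_i$-measurable, $\Lambda_i\ge0$ and $\mathbb E[e^{\Lambda_i}\mid\mathcal F_i]\le4$. Let $u\ge0$.*

*(a) If $b_i\le1/2$ for all $i$, then*
$$\mathbb P\Big(\max_t\frac1T\sum_{i\le t}(\zeta_i-16b_i^2)>2u\Big)\le2e^{-u}.$$

*(b) If $\sum_ib_i^2\le T$, then*
$$\mathbb P\Big(\max_t\frac1T\sum_{i\le t}\zeta_i>16+4u\Big)\le7e^{-u}.$$

*If $\tau$ is a bounded stopping time and $b_i=0$ for $i<\tau$, both bounds hold conditionally on $\mathcal F_\tau$.*

*Proof.* (a) We have $e^x\le1+x+x^2e^{|x|}/2$ for all $x$, and $x^2\le8e^{x/2}$ for $x\ge0$. Hence $\mathbb E[e^{\zeta_i}\mid\mathcal F_i]\le1+16b_i^2$. Along each residue class $r$ modulo $T$, the exponentials of the partial sums of $\zeta_i-16b_i^2$ form a supermartingale.

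Let $U_r\ge0$ be the maximum of these partial sums. Then $\mathbb P(U_r>v)\le e^{-v}$, so $\mathbb Ee^{U_r/2}\le2$. The maximum in (a) is at most $T^{-1}\sum_rU_r$. Convexity and Markov's inequality give the result.

(b) By (a), the terms with $b_i\le1/2$ contribute at most $16+2u$, except with probability $2e^{-u}$. The other terms contribute at most $2\sum_ip_i\Lambda_i$, where $p_i=b_i^2/T$ and $\sum_ip_i\le1$. By Jensen's inequality,
$$\mathbb E\exp\Big(\sum_ip_i\Lambda_i\Big)\le1+\sum_i\mathbb E\big[p_ie^{\Lambda_i}\big]\le5 .$$
This contribution therefore exceeds $2u$ with probability at most $5e^{-u}$.

For the last assertion, condition on an event of $\mathcal F_s$ contained in $\{\tau=s\}$. The hypotheses are unchanged for the indices $i\ge s$, and the earlier terms vanish. □
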